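# Minimax uniform estimation of time-varying persistence under an unknown trend, up to the unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth trend is observed on the grid $t/T$ with time-varying autoregressive errors. We determine how accurately the autoregressive function can be recovered, uniformly in time, when it may reach one and the trend may grow with the sample size. The minimax rate is given explicitly in terms of the distance from the unit root and the size and smoothness of the trend. The upper and lower bounds agree up to constants away from the resolution limit, and within a factor $\ln T$ near it. There is a phase transition at trend smoothness $3/2$. On each side of this value, a single estimator attains the rate without knowing the size or the smoothness of the trend, but no estimator does so on both sides. As an application, we find the detection boundary for testing a unit root against stationarity around a nonparametric trend.

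## 1 Introduction

Separating a deterministic trend from persistent noise is a basic task of time series analysis. Matsuoka and Torrent (2026) study it in the model
$$
Y_t=g(t/T)+V_t,\qquad V_t=\phi(t/T)V_{t-1}+e_t,\qquad t=1,\dots,T. \tag{1}
$$
Using uniform bounds for kernel averages in the line of Hansen (2008) and Kristensen (2009), they estimate a twice differentiable $\phi$ at a uniform rate that is at best $(\ln T/T)^{2/5}$. They require $\max|\phi|<1$ and a trend of fixed size. These conditions exclude the case in which the decomposition is most in doubt. Near a unit root the noise can be of order $\sqrt T$ and can itself resemble a trend (Phillips, 1998), while a steadily growing series has a trend of order $T$.

Several parts of the problem have been studied separately. Moulines et al. (2005) give minimax rates for stable time-varying autoregressions. Difference-based methods remove a trend from short-memory errors (Hall and Van Keilegom, 2003; Khismatullina and Vogt, 2020; Cui et al., 2021), and Wang et al. (2008) find the minimax cost of an unknown mean in variance estimation. The closest work is Andrews and Li (2024), who allow unit roots in (1) and construct confidence intervals for $\phi$ at a given date. To our knowledge, the optimal uniform rate in (1) has not been determined once $\phi$ may reach one, nor has its dependence on the trend.

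This paper determines both. Suppose, for example, that $\phi''$ is bounded and $|g''|\le L\le T^2$. At dates where $1-\phi=\delta$, the optimal error is
$$
\Big(\frac{\delta\ln T}{T}\Big)^{2/5}+\Big(\frac{L^6\ln T}{T^{13}\delta^{5}}\Big)^{2/11}+\frac{L^2}{T^4\delta}, \tag{2}
$$
provided that $\delta$ exceeds the resolution limit
$$
\delta_*\asymp\Big(\frac{\ln T}{T}\Big)^{2/3}+\Big(\frac{L^6\ln T}{T^{13}}\Big)^{2/21}+\frac L{T^2}. \tag{3}
$$
Closer to the unit root, the error is $\delta_*$. Thus trends of size up to $T\ln T$ cost nothing. Larger trends can reverse the usual superconsistency, so that estimation becomes harder as $\phi$ approaches one.

Our estimator draws on variance ratio and wavelet statistics (Cochrane, 1988; Fan and Gençay, 2010) and on the selection rule of Lepski (1990). The lower bounds use moment matching, as in Wang et al. (2008), in the Gaussian quadrature form of Wu and Yang (2020).

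Section 2 states the estimation results and Section 3 treats unit root testing. Section 4 concludes. Proofs and auxiliary lemmas are in Appendices A and B.

## 2 General results for the autoregressive function

For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, let $\mathcal H(\alpha,L)$ be the class of functions satisfying $|g^{(j)}(x)-g^{(j)}(y)|\le L|x-y|^{\alpha-j}$. Every ingredient of (1) may depend on $T$, subject to the following conditions.

- **A.1 [Innovations]** The variables $V_0/\sqrt T,e_1,\dots,e_T$ are independent and centered. Each of them, say $Z$, satisfies $\mathbb E\exp(Z^2/K^2)\le2$, where $K\ge2$ is fixed. Moreover, $\sigma_t^2:=\mathbb Ee_t^2\ge1/4$.
- **A.2 [Persistence]** The function $\phi:\mathbb R\to[0,1]$ belongs to $\mathcal H(\beta,M)$, where $\beta\in[1,2]$ and $M>0$ are fixed.
- **A.3 [Trend]** The function $g:[0,1]\to\mathbb R$ belongs to $\mathcal H(\alpha,L)$, where $\alpha>1/2$ is fixed and $L\in[0,T^\alpha]$ is arbitrary.

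The variances in A.1 are unknown and need not be smooth in $t$. Assumption A.2 allows $\phi$ to touch one or to equal one on intervals. The range of $L$ in A.3 is exhaustive, because consistent estimation already fails at $L=T^\alpha$ up to a logarithmic factor (Theorem 2).

Below, $C$ and $c$ are positive constants that depend only on $\alpha,\beta,M,K$ and the filter order $k$ of Section 2.1. The symbol $\asymp$ denotes equality up to such constants, and $T$ is always sufficiently large. We write $\delta(x)=1-\phi(x)$, $\phi_t=\phi(t/T)$, $\delta_t=1-\phi_t$ and $\lambda=LT^{-\alpha}$.

For $0<d\le1$, define
$$
\rho_1(d,\ell)=\Big(\frac{\ln T}{Td^2\ell^3}\Big)^{\frac\beta{2\beta+1}},\qquad \rho_2(d,\ell)=\frac{\lambda^2\ell^{2\alpha-3}}d,\qquad R(d)=\min_{1\le\ell\le1/d}(\rho_1+\rho_2), \tag{4}
$$
and let $\ell_d$ be the minimizer. By Lemma 1, $R(d)/d$ is strictly decreasing. Let $\delta_*$ solve $R(\delta_*)=\delta_*$, with $\delta_*=1$ if there is no solution. Put
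$$R^*(\delta)=R(\max\{\delta,\delta_*\}).$$

If $\alpha\le3/2$, then $\ell_d=1/d$ and
$$
R(d)=\Big(\frac{d\ln T}T\Big)^{\frac\beta{2\beta+1}}+\lambda^2d^{2-2\alpha},\qquad \delta_*\asymp\Big(\frac{\ln T}T\Big)^{\frac\beta{\beta+1}}+\lambda^{\frac2{2\alpha-1}}. \tag{5}
$$
If $\alpha>3/2$, then
$$
R(d)\asymp\Big(\frac{d\ln T}T\Big)^{\frac\beta{2\beta+1}}+\Big\{\frac{\lambda^6}{d^{4\alpha-3}}\Big(\frac{\ln T}T\Big)^{2\alpha-3}\Big\}^{\frac{\beta}{4\alpha\beta+2\alpha-3\beta-3}}+\frac{\lambda^2}d .
$$
For $L=0$, the rate has the form known for densities near zero (Patschkowski and Rohde, 2016), with $1-\phi$ in place of the density.

Informally, a change of size $r$ in $\delta$ moves the spectrum of the differenced series at frequency $1/\ell$ by about $r\delta\ell^2$. The trend can add $\lambda^2\ell^{2\alpha-1}$ at that frequency. Low frequencies are therefore the least contaminated when $\alpha<3/2$, and high frequencies when $\alpha>3/2$.

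### 2.1 Uniform convergence of an adaptive estimator

Fix an integer $k\ge3$. For an integer $\ell\ge1$, define the filter $f_\ell$ by
$$
\sum_jf_\ell(j)z^j=\Big\{\ell\binom{2k}k\Big\}^{-1/2}(1-z^\ell)^k(1+z+\dots+z^{\ell-1}).
$$
It has unit Euclidean norm and annihilates polynomials of degree less than $k$. For a starting date $t'$, a length $n$ and an affine sequence $p=(p_t)$, put
$$
W_\ell(t',p)=\frac1n\sum_{t=t'+1}^{t'+n}\Big\{\sum_jf_\ell(j)\,(Y_{t+j}-p_{t+j}Y_{t+j-1})\Big\}^2 .
$$

The estimator uses tuning constants $\ell_0,\eta,c_1,C_1$. Call $(d,\ell)$ *admissible* if $1/d$ and $\ell$ belong to $\{1,2,4,\dots\}$, $\ell\le1/d$ and $\rho_1(d,\ell)\le\eta d$. This defines the *smooth version*. In the *rough version*, we also require $\ell=1/d$.

Given $x\in[0,1]$ and an admissible pair, let
$$
n=\lfloor T\rho_1(d,\ell)^{1/\beta}\rfloor,\quad t_0=\min\{\lfloor xT\rfloor,T-5n\},\quad t_1=t_0+n,\quad t_2=t_0+3n,\quad Q=W_{\ell_0\ell}-W_1 .
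$$
The *window* is $\{t_0,\dots,t_0+5n\}$. A *candidate* is an affine $p$ whose values at the two ends of the window are multiples of $1/T$ in $[\max\{0,1-3d\},1]$.

*Step 1.* Say that $(d,\ell)$ rejects if $Q(t_1,1)\le-c_1(d\ell)^2$. If no admissible pair rejects, set $\hat\phi(x)=1$. Otherwise, let $\hat d$ be the largest $d$ in a rejecting pair.

*Step 2.* For each admissible $(\hat d,\ell)$, choose a candidate $\hat p$ minimizing $\max_{j=1,2}|Q(t_j,p)|$. Set $\hat\phi_\ell=\hat p_{\lfloor xT\rfloor}$.

*Step 3.* Set $\hat\phi(x)=\hat\phi_\ell$ for the largest admissible $\ell$ such that $|\hat\phi_\ell-\hat\phi_{\ell'}|\le4C_1\rho_1(\hat d,\ell')$ for all admissible $\ell'<\ell$.

**Theorem 1.** *There are tuning constants, depending only on $k,\beta,M,K$, with the following property. Assume A.1–A.3 with $\alpha\le k-1$. Use the rough version if $\alpha\le3/2$, or the smooth version if $\alpha\ge3/2$. Then, with probability at least $1-1/T$,*
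$$
|\hat\phi(x)-\phi(x)|\le C\,R^*(1-\phi(x))\qquad\text{for all }x\in[0,1].
$$
*On the same event, $R^*(1-\hat\phi(x))\asymp R^*(1-\phi(x))$ for all $x$.*

Neither version uses $L$ or the value of $\alpha$. When these are specified, $\hat\phi\pm CR^*(1-\hat\phi)$ is a simultaneous confidence band, valid uniformly over stationary, nearly integrated and integrated episodes. For $\beta=2$ and fixed $L$, the error is at most of order $(\ln T/T)^{2/5}$, and it improves to $(\ln T/T)^{2/3}$ at the unit root.

### 2.2 Lower bounds

Let $\mathcal P(d)$ be the set of laws satisfying A.1–A.3 with Gaussian $V_0,e_1,\dots,e_T$ and with $d/2\le1-\phi\le d$ everywhere. Put
$$
q=1+\frac{\ln T}{\ln\{2+1/(R(d)\ell_d)\}} .
$$

**Theorem 2.** *For every $d\in[\delta_*,1]$,*
$$
\inf_{\tilde\phi}\sup_{\mathbb P\in\mathcal P(d)}\mathbb P\Big(\sup_{x\in[0,1]}|\tilde\phi(x)-\phi(x)|\ge c\max\Big\{\Big(\frac{d\ln T}T\Big)^{\frac\beta{2\beta+1}},\ \frac{R(d)}q\Big\}\Big)\ge\frac12,
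$$
*where the infimum is over all estimators.*

We always have $q\le C\ln T$. Since $R(d)\ell_d\le R(d)/d$, Lemma 1 shows that $q$ is bounded if $d\ge T^\varepsilon\delta_*$ for a fixed $\varepsilon>0$. In that range, Theorems 1 and 2 agree up to constants. The choice $d=\delta_*$ covers the class $1-\phi\le\delta_*$.

For $\alpha=\beta=2$, the rates (2) and (3) are exact down to $\delta_*$ in two cases. If $L\le T\ln T$, the first term of (2) dominates. If $T^{1+\varepsilon}\le L\le T^{2-\varepsilon}$, then $q$ is bounded also near $\delta_*$, because $R(d)\ell_d\le d^3/\lambda^2$ and $\delta_*^3/\lambda^2$ is polynomially small.

The next result shows that the two versions of the estimator cannot be merged.

**Theorem 3.** *Let $1/2<\alpha_1<3/2<\alpha_2$ and $\delta=T^{-1/10}$. There are $\varepsilon>0$ and sequences $L_1,L_2$ whose rates satisfy*
$$R_1^*(0)\le T^{-\varepsilon}\delta,\qquad R_2^*(\delta)\le T^{-\varepsilon}\delta,$$
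*and for which the following holds. Every estimator of $\phi(1/2)$ has error at least $\delta/2$, with probability at least $1/3$, under some Gaussian law satisfying A.1 in*
$$\{\phi\equiv1,\ g\in\mathcal H(\alpha_1,L_1)\}\ \cup\ \{\phi\equiv1-\delta,\ g\in\mathcal H(\alpha_2,L_2)\}.$$

Thus ignorance of the side of $3/2$ on which $\alpha$ lies costs a power of $T$.

## 3 Application to unit root testing

Let $\phi\in[0,1]$ be constant. Under A.1 and A.3, consider
$$H_0:\phi=1\qquad\text{against}\qquad H_1:\phi\le1-\delta .$$
Elliott et al. (1996) derive power envelopes at the scale $\delta\asymp1/T$ for polynomial and slowly evolving trends. Bierens (1997) and Otto (2021) propose tests that allow more flexible trends. The following theorem identifies the size of trend that can conceal a given amount of mean reversion. Define
$$
L_*=\begin{cases}\sqrt T\,(T\delta)^{\alpha-1/2},&\alpha\le3/2,\\[2pt] \min\{\sqrt T\,(T\delta)^{4\alpha/3-1},\ T^\alpha\delta\},&\alpha>3/2.\end{cases}
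$$
The risk of a test is the sum of its maximal error probabilities under $H_0$ and $H_1$.

**Theorem 4.** *Let $\delta\le1/2$ and $T\delta\to\infty$.*

1. *If $L/L_*\to0$, there are tests whose risk tends to $0$.*
2. *If $L/(L_*\sqrt{\ln(T\delta)})\to\infty$, the smallest risk over all tests tends to $1$.*

In particular, every sequence of alternatives with $T\delta\to\infty$ is detectable if and only if $L=O(\sqrt T)$. For a twice differentiable trend with $L\asymp T$, the boundary is $\delta=T^{-7/10}$, up to a logarithmic factor.

For $\alpha>3/2$, the optimal test works at a scale $\ell$ that is shorter than the mean reversion time $1/\delta$. With $N=T/\ell$ blocks, it detects $\delta\gg N^{-1/4}\ell^{-1}$. This is the rate that Moon et al. (2007) found for panels with incidental trends.

## 4 Conclusion

The accuracy with which persistence can be separated from a trend in (1) is described by the single function (4), from the stable region to the unit root. Smoothness $3/2$ divides trends into two groups that require different estimators. The same value separates the two regimes of unit root testing.

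The results have limits. Matsuoka and Torrent (2026) allow negative $\phi$ and innovations with finitely many moments, which we do not. Our estimator uses $\beta$, $M$ and $K$. The lower bounds rely on the innovation variance being unknown, although only smooth variances are needed. The logarithmic gaps in Theorems 2 and 4 remain open.

## Appendix A: Proofs

We write $\nabla v_t=v_{t+1}-v_t$ and $\Pi_{i,t}=\phi_{i+1}\cdots\phi_t$, with $\Pi_{i,i}=1$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. Spectral densities are normalized so that unit white noise has density one.

### Proof of Theorem 1

*Preliminaries.* Let $u=6\ln T$. If $\beta>1$, then $0\le\delta(x)+\delta'(x)y+M|y|^\beta$ for all real $y$, so $|\delta'|\le C\delta^{1-1/\beta}$. Hence $\delta$ and $\delta^{1/\beta}$ are Lipschitz, as they also are when $\beta=1$.

For an admissible pair, $\rho_1^{2+1/\beta}=\ln T/(Td^2\ell^3)$, $\rho_1\le\eta d$ and $d\ell\le1$. These relations give $\rho_1\ge(\ln T/T)^{\beta/(\beta+1)}$ and
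$$
\sqrt T\le n\le T(\eta d)^{1/\beta},\qquad nd\ge\frac{\ln T}{2\eta^2},\qquad \sqrt{u\ell/n}\le C\rho_1d\ell^2\le C\eta(d\ell)^2. \tag{6}
$$
Take $\ell_0$ from Lemma 2. We choose $c_1$ first, then small constants $c_2,c_3$, and finally $\eta$. The constants in Lemmas 2 and 3 do not depend on $\alpha\le k-1$, so neither do these choices.

Suppose that $\delta(x)\le2d$. For small $\eta$, the Lipschitz property of $\delta^{1/\beta}$ gives the following on the window:

- $\delta_t\le3d$;
- $\delta_t\le2c_2d$ if $\delta(x)\le c_2d$;
- $\delta_t\ge\delta(x)/2$ if $\delta(x)\ge c_2d$.

Also $|\nabla\delta_t|\le Cd^{1-1/\beta}/T\le Cd/n$, and $|\nabla p_t|\le d/n$ for each candidate. Thus Lemma 3 applies at the scales $\ell_0\ell$ and $1$ to $p\equiv1$, and to every candidate when $\delta(x)\ge c_2d$.

The variable $V_t$ is sub-Gaussian with variance proxy $C\nu_t$, where
$$\nu_t=T\Pi_{0,t}^2+\sum_{i=1}^t\Pi_{i,t}^2\le2T.$$
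If $\delta_s\ge\underline\delta$ at the $m$ dates ending at $t$, then
$$
\nu_t\le1/\underline\delta+2Te^{-2m\underline\delta}. \tag{7}
$$
We work on the event that $V_t^2\le Cu\nu_t$ for all $t$ and that all the above applications of Lemma 3 succeed. There are $O(T^3\ln T)$ of them, so this event has probability at least $1-1/T$.

Suppose that $c_2d\le\delta(x)\le2d$. Then (6) and (7) give $\nu_{t_j}\le C/d$ for $j=1,2$. The last term in Lemma 3 is therefore at most $Cu\ell^3(d/n^2+d^2/n)\le Cu\ell/n$. Lemmas 2 and 3 now yield, for every candidate,
$$
Q(t_j,p)=\frac1n\sum_{i=t_j+1}^{t_j+n}w_i(\phi_i-p_i)+O\big((\rho_1+\rho_2)d\ell^2\big), \tag{8}
$$
where $w_i=\sigma_i^2(1-\phi_ip_i)B_{\ell_0\ell}(\phi_i)\asymp d\ell^2$. We deduce three facts.

**(i)** *If $d\le\delta(x)\le2d$ and $\rho_2\le\eta d$, the pair rejects.*

For $p\equiv1$, the main term of (8) is $-n^{-1}\sum\sigma_i^2\delta_i^2B_{\ell_0\ell}(\phi_i)$. This is at most $-2c_1(d\ell)^2$ for a constant $c_1$, which we now fix. The remainder is at most $C\eta(d\ell)^2$.

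**(ii)** *If $\delta(x)\le c_2d$ and $\lambda\le c_3d\ell$, the pair does not reject.*

Use the lower bound of Lemma 3 for $W_{\ell_0\ell}$ and the upper bound for $W_1$. In the latter, $\Lambda\le C/T$, so $V_{t_1}^2\Lambda^2\le Cu/T$.

Moreover, $\nu_{t_1}\delta_{t_1}^3\le C$. This is immediate if $\delta_{t_1}\le T^{-1/3}$. Otherwise it follows from (7) with $m=\lfloor\sqrt T\rfloor$ and $\underline\delta=\delta_{t_1}/2$. Hence
$$
Q(t_1,1)\ge-C\{c_2^2(d\ell)^2+\lambda^2+\sqrt{u\ell/n}\}\ge-C(c_2^2+c_3^2+\eta)(d\ell)^2 .
$$
Here $C$ does not depend on $c_2,c_3,\eta$, and the claim follows when these are small.

**(iii)** *If $c_2d\le\delta(x)\le2d$, Step 2 gives $|\hat\phi_\ell-\phi(x)|\le C_1(\rho_1+\rho_2)$.*

Take the chord of $\phi$ over the window and round its end values up to multiples of $1/T$. This gives a candidate $p^\circ$ with $|\phi_t-p_t^\circ|\le C(n/T)^\beta+1/T\le C\rho_1$.

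By (8), $\max_j|Q(t_j,p^\circ)|\le C(\rho_1+\rho_2)d\ell^2$, and the minimizer $\hat p$ satisfies the same bound. Apply (8) to $\hat p$. On each of the two blocks, a positively weighted average of $p^\circ-\hat p$ is then $O(\rho_1+\rho_2)$.

Since $p^\circ-\hat p$ is affine, these averages are its values at two points at least $n$ apart. It is therefore $O(\rho_1+\rho_2)$ on the whole window. This proves (iii) and fixes $C_1$.

*Conclusion.* If $\lambda>c_3d\ell$, then $d\le C\delta_*$. In the rough version this follows from $d\ell=1$ and (5). In the smooth version it follows from $\delta_*\ge\lambda$. So (ii) gives
$$
\hat d\le\max\{\delta(x)/c_2,\ C\delta_*\}. \tag{9}
$$
Let $C_2$ be large. If $\delta(x)\le C_2\delta_*$, then (9) and the definition of the candidates give $0\le1-\hat\phi(x)\le C\delta_*$. Both assertions of the theorem then follow from Lemma 1.

Now let $\delta(x)>C_2\delta_*$. For any dyadic $d\in[\delta(x)/2,1]$, round $\ell_d$ down to a power of two. By Lemma 1, this gives an admissible pair with
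$$\rho_1+\rho_2\le CR(d)\le\eta d.$$
By (i) and (9), $c_2\hat d\le\delta(x)\le2\hat d$, so (iii) applies at $\hat d$. In the rough version, the error is therefore at most $CR(\hat d)$.

In the smooth version, $\rho_1$ is decreasing and $\rho_2$ is nondecreasing in $\ell$. Let $\ell^\circ$ be the largest admissible $\ell$ with $\rho_2\le\rho_1$, or the smallest admissible $\ell$ if there is none. Doubling $\ell$ changes $\rho_1$ by a constant factor, so $\ell^\circ$ minimizes $\rho_1+\rho_2$ among admissible values up to a constant.

By (iii), $\ell^\circ$ passes the test in Step 3. The selected value is thus at least $\ell^\circ$, and the error is at most $5C_1(\rho_1+\rho_2)(\hat d,\ell^\circ)\le CR(\hat d)$.

Finally, $R(\hat d)\asymp R(\delta(x))$. For large $C_2$ the error is at most $\delta(x)/2$, which also gives the second assertion. ∎

### Proof of Theorem 2

*Step 1: three cases.* The first-order condition for $\ell_d$ shows that either $R(d)\le C\rho_1(d,1/d)$, or one of (b) and (c) below holds. It suffices to prove a lower bound of order $r=c_0\rho/q$, with $c_0$ small, in each of the following cases.

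- **(a)** Take $\rho=\rho_1(d,1/d)$ and $\ell=1/d$, and replace $q$ by $1$. This case is always available.
- **(b)** Take $\rho=R(d)$ and $\ell=\ell_d$, when $R(d)\le C\rho_2(d,\ell)$ and either $\alpha\le3/2$ or $\ell=1$.
- **(c)** Take $\rho=R(d)$ and $\ell=\ell_d$, when $\alpha>3/2$ and $\rho_1(d,\ell)\asymp\rho_2(d,\ell)$.

In all cases, $\rho_1(d,1/d)\le\rho\le2d$. Put $n=T\rho^{1/\beta}/4$ and $J=\lfloor T/n\rfloor\ge2$. Then $nd\ge(\ln T)/16\ge1$. In (a) and (c), we also have $\rho^{4+1/\beta}\le C\ln T/T$, and
$$
\ln J\ge c\ln T,\qquad n\rho^2d^2\ell^3\le C\ln T. \tag{10}
$$

Let $\chi_0$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. In (a), put $\chi=0$. In (c), put $\chi(\omega)=\chi_0(\ell\omega)$. In (b), let $\chi\ge0$ be smooth, even and supported in $[-4,4]$, with $2\pi$-periodization equal to $1$.

Let $P$ denote the periodization of $\chi$, and also the corresponding Fourier multiplier on $\ell^2(\mathbb Z)$.

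*Step 2: the autoregressions.* Let $\psi\ge0$ be smooth and supported in $[0,1]$, with maximum $1$. Set
$$\phi^{(0)}\equiv1-d/2,\qquad \phi^{(j)}(x)=\phi^{(0)}-r\psi(Tx/n-j+1),\quad 1\le j\le J.$$
For small $c_0$, these functions meet the requirements of $\mathcal P(d)$. Any two are at sup-distance $r$ on $[0,1]$.

Under hypothesis $j$, run the recursion over all of $\mathbb Z$ with $\phi=\phi^{(j)}$ and $e_t\sim N(0,\phi_t)$. Then A.1 holds, because $\operatorname{Var}V_0\le2/d\le T$. With these variances, the precision operator of $V$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $1/\phi_t+\phi_{t+1}$.

It therefore equals $A+v$, where $A$ is the multiplier
$$a(\omega)=4\sin^2(\omega/2)+\vartheta,\qquad \vartheta=(d/2)^2/\phi^{(0)},$$
and $v$ is multiplication by $v_t=1/\phi_t+\phi_{t+1}-2-\vartheta$. The sequence $v$ is supported on at most $n+2$ dates in $[0,T]$. Since $y\mapsto y+1/y$ has derivative $O(d)$ on the range of $\phi$, and $nd\ge1$,
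$$
|v_t|\le Crd,\qquad|\nabla v_t|\le Crd/n. \tag{11}
$$
The resolvent expansion gives
$$
(A+v)^{-1}=A^{-1}-A^{-1}N_jA^{-1},\qquad N_j=\sum_{i\ge0}(-1)^iv(A^{-1}v)^i .
$$

Define $w(m)=\sqrt m\,\{1+\ln^+(m/\ell)\}$ and
$$
\|\xi\|_*=\sup\Big\{\frac{|\sum_{t\in I}\xi_t|}{w(|I|)}:\ I\text{ an interval of integers},\ 1\le|I|\le1/d\Big\}.
$$
The operator $A^{-1}$ is convolution with a positive kernel of total mass $1/\vartheta$ and maximum at most $C/d$. By (11) and summation by parts, $v$ has operator norm at most $Crd$ for each of $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Since $r/d\le2c_0$, the symmetric operator $N_j$ has norm at most $\tau/2$ in all three senses, where $\tau=C_3rd$.

*Step 3: the trends.* Let $m_0$ be the largest power of two not exceeding $1/d$. Let $\mathcal D\supset\{0,\dots,T\}$ be a union of consecutive blocks of length $m_0$, with $|\mathcal D|\le2T$. Let $(h_i)$ be the orthonormal Haar basis on these blocks, and let $m_i$ be the support length of $h_i$.

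On sequences supported in $\mathcal D$, define $U_j=(\tau I+N_j)^{1/2}$ by the binomial series. It has norm at most $C\sqrt\tau$ in all three senses. For independent coefficients $\zeta_i$, independent of $V$, put
$$
\xi=U_j\sum_i\zeta_ih_i,\qquad G(t)=\sum_s\Psi(t-s)\xi_s,\qquad\Psi(t)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(\omega)e^{\mathrm i\omega t}}{a(\omega)}\,d\omega .
$$
The trend under hypothesis $j$ is $g(x)=G(Tx)$. At the integers, $G=PA^{-1}\xi$.

*Step 4: Gaussian coefficients.* Suppose first that the $\zeta_i$ are standard normal. Then $G+V$ is Gaussian with covariance
$$
\Sigma_j=A^{-1}-A^{-1}N_jA^{-1}+PA^{-1}(\tau\mathbf 1_{\mathcal D}+N_j)A^{-1}P .
$$
Put $X_0=A^{-1/2}vA^{-1/2}$ and $X=X_0(I+X_0)^{-1}$. Then
$$A^{1/2}(\Sigma_j-\Sigma_0)A^{1/2}=PXP-X,\qquad \|X_0\|\le Cc_0.$$
Restrict the covariances to the dates $1,\dots,T$ and whiten by the restricted $\Sigma_0$. Because $\Sigma_0\ge A^{-1}$, their difference becomes $E(PXP-X)E^*$ for a contraction $E$. The Kullback–Leibler divergence of hypothesis $j$ from hypothesis $0$ is consequently at most
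$$
\|PXP-X\|_F^2\le C\|(I-P)X_0\|_F^2\le C\iint_{[-\pi,\pi]^2}\frac{(1-P(\omega))^2\,|\hat v(\omega-\omega')|^2}{a(\omega)a(\omega')}\,d\omega\,d\omega' .
$$
In case (b), this is zero. In case (a), the inequality $2/(a(\omega)a(\omega'))\le a(\omega)^{-2}+a(\omega')^{-2}$ bounds it by $Cd^{-3}\|v\|_2^2$.

In case (c), only $|\omega|\ge1/\ell$ contributes. The same inequality bounds the part with $|\omega'|\ge1/(2\ell)$ by $C\ell^3\|v\|_2^2$. On the remaining part,
$$1/a(\omega)\le C\ell^2,\qquad |\hat v(\omega-\omega')|\le C\ell\,|\widehat{\nabla v}(\omega-\omega')|,\qquad \int d\omega'/a(\omega')\le C/d.$$
That part is therefore at most $C\ell^4\|\nabla v\|_2^2/d$.

By (10), (11) and $\ell\le1/d\le n$, the divergence in (a) and (c) is at most $Cnr^2d^2\ell^3\le Cc_0^2\ln J$.

We use Fano's inequality in the following form (Tsybakov, 2009, Section 2.6). If $J$ is large and all these divergences are at most $(\ln J)/16$, then every rule for identifying $j$ errs with probability at least $2/3$ under some hypothesis. In (b) the same conclusion holds, since the $J+1\ge3$ laws coincide. In (a) the trend is zero, and the proof is complete.

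*Step 5: bounded coefficients.* The Gauss–Hermite rule with $q'$ nodes is a symmetric law on $[-2\sqrt{q'},2\sqrt{q'}]$. Its moments of order less than $2q'$ are those of $N(0,1)$. By the quadrature remainder formula, its higher even moments do not exceed those of $N(0,1)$. The differences $\Delta_s$ of the $s$th moments thus satisfy $\Delta_s^2\le s!$.

Mix $N(\theta\zeta,1)$ over $\zeta$ from each of these two laws, where $\theta^2\le1/2$. The Hermite expansion bounds the total variation distance between the mixtures by
$$
\frac12\Big(\sum_{s\ge2q'}\theta^{2s}\Delta_s^2/s!\Big)^{1/2}\le\theta^{2q'}. \tag{12}
$$

The coefficient $\zeta_i$ shifts the data in the direction $y_i=PA^{-1}U_jh_i$, and
$$
\langle y_i,(A+v)y_i\rangle\le2\langle U_jh_i,A^{-1}U_jh_i\rangle\le C\|U_jh_i\|_1^2/d\le C_4rm_i=:\varepsilon_i\le e^{-1}.
$$
Replace the $\zeta_i$, one at a time, by Gauss–Hermite variables with $q_i=\lceil2\ln T/\ln(1/\varepsilon_i)\rceil$ nodes. Given the other coefficients, each replacement is the one-dimensional problem (12) with $\theta^2\le\varepsilon_i$. Altogether, the law of the data changes by at most $2T\cdot T^{-2}$ in total variation. The error probability in Step 4 stays above $1/2$.

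Since $\rho\ell\le2$, we have $1/(C_4r\ell)\ge2+1/(\rho\ell)$ for small $c_0$. Also,
$$\ln\frac1{C_4r\ell}\le\ln(1/\varepsilon_i)\,\{1+\ln^+(m_i/\ell)\}.$$
Hence $|\zeta_i|\le C\sqrt q\,\{1+\ln^+(m_i/\ell)\}$.

Over an interval of length $m\le1/d$, only a bounded number of Haar functions of each support length $m'$ have a nonzero sum. Each such sum is at most $\min(m,m')/\sqrt{m'}$. Summing over dyadic $m'$ gives $\|\sum\zeta_ih_i\|_*\le C\sqrt q$, and so $\|\xi\|_*\le C\sqrt{q\tau}$.

*Step 6: smoothness of the trends.* Use a smooth dyadic partition of unity to split $\chi/a$ into pieces supported on $|\omega|\asymp1/m$, for $m=1,2,\dots,m_0/2$, and a last piece supported on $|\omega|\le2/m_0$. The $i$th derivative of piece $m$ is $O(m^{2+i})$. In case (c), the pieces with $m<\ell/4$ vanish.

Integrating by parts twice shows that the corresponding kernels satisfy $|\Psi_m^{(i)}(t)|\le Cm^{1-i}(1+|t|/m)^{-2}$. Summation by parts on blocks of length $m$ then gives $G=\sum_mG_m$ with
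$$
\|G_m^{(i)}\|_\infty\le Cm^{1-i}w(m)\|\xi\|_*\le b_mm^{\alpha-i},\qquad b_m=C\sqrt{q\tau}\,m^{3/2-\alpha}\{1+\ln^+(m/\ell)\}.
$$
If $\alpha\le3/2$, only $m\le\ell$ occurs. If $\alpha>3/2$, only $m\ge\ell/4$ occurs. Lemma 4 therefore bounds the Hölder constant of $G$ by
$$C\sqrt{q\tau}\,\ell^{3/2-\alpha}\le C\sqrt{c_0\rho d\ell^{3-2\alpha}}\le C\sqrt{c_0}\,\lambda,$$
where we used $\rho\le C\rho_2(d,\ell)$. For small $c_0$, every realization of $g$ belongs to $\mathcal H(\alpha,L)$.

Each hypothesis is thus a mixture of laws in $\mathcal P(d)$. An estimator with uniform error below $r/2$ would identify $j$, which proves the theorem. ∎

### Proof of Theorem 3

We begin with a construction that is also used for Theorem 4. Let $\phi=1-\delta$, $\vartheta=\delta^2/\phi$ and $a(\omega)=4\sin^2(\omega/2)+\vartheta$. The stationary autoregression with $N(0,\phi)$ innovations satisfies A.1, and its increments have spectral density $1-\vartheta/a$.

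Given $0<\ell\le1/\delta$, add an independent trend $G$ from Lemma 5, with $F=(\vartheta/a)\mathbf 1\{|\omega|\le1/\ell\}$. The increments of the data then have spectral density
$$
1-F_\ell,\qquad F_\ell:=(\vartheta/a)\mathbf 1\{|\omega|>1/\ell\}\le C(\delta\ell)^2. \tag{13}
$$
In Lemma 5 we may take $\gamma_m=C\min(1,\delta m)\mathbf 1\{m\ge\ell\}$. By Lemma 4, the Hölder constant of $G$ is
$$
O_p\big(\sqrt{\ln(2+T/\ell)}\big)\times\begin{cases}\delta^{\alpha-1/2},&\alpha\le3/2,\\ \delta\max(1,\ell)^{3/2-\alpha},&\alpha>3/2.\end{cases} \tag{14}
$$

When comparing two models, it suffices to compare their increments. Indeed, the trend classes are invariant under adding constants. Add an independent $N(0,s^2)$ constant in both models. As $s\to\infty$, the total variation distance between the data converges to that between their increments.

Now take $\ell=\delta^{-b}$ with $b=(3/2-\alpha_1)/2$, and set
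$$\lambda_1=\delta\ell\ln T,\qquad\lambda_2=\delta\ell^{3/2-\alpha_2}\ln T,\qquad L_i=T^{\alpha_i}\lambda_i.$$
By (14), the trend above lies in $\mathcal H(\alpha_2,L_2)$ with probability tending to one.

For the other model, let $\epsilon=\sup F_\ell$. Take a random walk started at $0$ with $N(0,1-\epsilon)$ innovations, and add the trend from Lemma 5 with $F=\epsilon-F_\ell$. Here $\gamma_m=C\delta\ell$, so this trend lies in $\mathcal H(\alpha_1,L_1)$ with probability tending to one.

The increments in both models are Gaussian with spectral density (13). Conditioning the two trends on their classes changes the laws by $o(1)$, which gives the error bound.

It remains to check the rates. Since $2(1-b)/(2\alpha_1-1)>1$, formula (5) gives $R_1^*(0)\le T^{-\varepsilon}\delta$. Evaluating (4) at scale one gives
$$R_2(\delta)\le(T^{-4/5}\ln T)^{1/3}+\lambda_2^2/\delta\le T^{-\varepsilon}\delta.$$
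In particular $R_2(\delta)<\delta$, so $R_2^*(\delta)=R_2(\delta)$. ∎

### Proof of Theorem 4

*Part 1.* Define $R_0$ as in (4), with $\rho_1$ replaced by $(Td^2\ell^3)^{-1/2}$. Let $\ell_d$ now denote its minimizer, and put $\eta_d=R_0(d)/d$.

The hypotheses imply $\eta_\delta\to0$. To see this, take $\ell=1/\delta$ if $\alpha\le3/2$. Otherwise take $\ell=\max\{1,y(T\delta^4)^{-1/3}\}$, with $y\to\infty$ slowly. Lemma 1 then gives $\eta_d\le C\eta_\delta(\delta/d)^\kappa$ for $d\in[\delta/2,1]$.

Put $n=t'=\lfloor T/3\rfloor$. Reject $H_0$ if, for some dyadic $d\in[\delta/2,1]$ and $\ell=\lfloor\ell_d\rfloor$,
$$W_{\ell_0\ell}(t',1)-W_1(t',1)\le-c_1(d\ell)^2 .$$
Apply Lemma 3 with $\Lambda=0$ and $u=1/\eta_d$. We have
$$\sqrt{u\ell/n}+\lambda^2\ell^{2\alpha-1}\le C\eta_d^{1/2}(d\ell)^2 .$$
Under $H_0$, the main terms cancel and the term in $V_{t'}$ vanishes. The rejection probability is at most $8\sum_de^{-1/\eta_d}\to0$.

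Under $H_1$, choose $d$ with $d\le1-\phi<2d$. By (7), $\nu_{t'}\le C/d$. The argument for fact (i) in the proof of Theorem 1 gives rejection with probability at least $1-Ce^{-1/\eta_d}$.

*Part 2.* Fix $y\ge1$ and use (13) with $\ell=y^{-1}(T\delta^4)^{-1/3}$. Then $T/\ell=y(T\delta)^{4/3}$. By (14), the Hölder constant of $g(x)=G(Tx)$ is $O_p(L_*\sqrt{\ln(T\delta)})$. Hence $g\in\mathcal H(\alpha,L)$ with probability tending to one.

Compare this model with a standard Gaussian random walk. The covariance matrices of the increments differ by the Toeplitz matrix of $F_\ell$. Its operator norm is at most $C(\delta\ell)^2\to0$, and its squared Hilbert–Schmidt norm is at most
$$CT\int F_\ell^2\le CT\delta^4\ell^3=Cy^{-3}.$$
This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, every test has risk at least $1-Cy^{-3/2}-o(1)$. Let $y\to\infty$. ∎

## Appendix B: Auxiliary Results

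**Lemma 1.** *Let $\kappa=\min(2\alpha-1,1/2)$. For $0<d\le d'\le1$,*
$$(d/d')R(d)\le R(d')\le(d'/d)^{1-\kappa}R(d).$$
*The same holds for $R_0$. Moreover, $\delta_*\le R(\delta_*)\le2\delta_*$.*

*Proof.* For the first inequality, use the scale $\ell_{d'}$ at $d$.

For the second, start from $\ell=\ell_d$ and increase $d$. While $\ell\le1/d$, keep $\ell$ fixed. Both $\rho_1/d$ and $\rho_2/d$ then decay at least as fast as $1/d$. Afterwards keep $\ell=1/d$, so that they are proportional to $d^{-(\beta+1)/(2\beta+1)}$ and $d^{1-2\alpha}$. For $R_0$, the first of these powers is $d^{-1/2}$.

The last assertion follows from $R(1)\le2$. ∎

The next lemma concerns the variance of the filtered residuals when the coefficients are constant. With $z=e^{\mathrm i\omega}$, define
$$
S_\ell(\phi,p)=\frac1{2\pi}\int_{-\pi}^\pi|\hat f_\ell(\omega)|^2\frac{|1-pz|^2}{|1-\phi z|^2}\,d\omega .
$$

**Lemma 2.** *There is an integer $\ell_0=\ell_0(k)$ such that, for $\ell\ge\ell_0$ and $\phi,p\in[0,1]$,*
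$$S_\ell(\phi,p)-S_1(\phi,p)=(\phi-p)(1-\phi p)B_\ell(\phi),\qquad B_\ell(\phi)\asymp\min\{\ell,(1-\phi)^{-1}\}^2 .$$

*Proof.* We have $\phi|1-pz|^2=p|1-\phi z|^2+(\phi-p)(1-\phi p)$, and both filters have unit norm. The formula therefore holds with
$$B_\ell=\{S_\ell(\phi,0)-S_1(\phi,0)\}/\phi,$$
extended to $\phi=0$ by continuity.

Put $\delta=1-\phi$. Then $|1-\phi z|^2\asymp\delta^2+\omega^2$. The partial sums of $f_\ell$ have squared norm $O(\ell^2)$, and $|\hat f_\ell|^2\ge c\ell$ on $[1/\ell,2/\ell]$. Hence $S_\ell(\phi,0)\asymp\min(\ell,1/\delta)^2$. This proves the claim for large $\ell$ when $\delta$ is below a small constant $\delta^\circ$.

For $\delta\ge\delta^\circ$, let $\varrho_\ell(j)=\sum_if_\ell(i)f_\ell(i+j)$. Then
$$B_\ell(\phi)=\frac2{1-\phi^2}\sum_{j\ge1}\{\varrho_\ell(j)-\varrho_1(j)\}\phi^{j-1}.$$
Here $|\varrho_\ell|\le1$, $\varrho_1(1)<0$, and $\varrho_\ell(j)\to1$ for each $j$ as $\ell\to\infty$. So $B_\ell$ converges uniformly on $[0,1-\delta^\circ]$ to a bounded function that is at least $2$. ∎

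The following is the main probabilistic estimate. Its lower bound involves neither the trend nor the level of the process, which is what permits unit roots in Step 1.

**Lemma 3.** *Assume A.1 and A.3 with $\alpha\le k-1$, and let $\phi_t,p_t\in[0,1]$ with $p$ affine. Let $u\ge1$, $\max(u,k+1)\ell\le n$ and $1\le t'\le T-2n$. Put $b_t=\phi_t-p_t$, and let $\Lambda$ be the largest absolute increment of $\delta_t$ or $b_t$ on $\{t',\dots,t'+2n\}$. Suppose that, on this set,*
$$\delta_t\le D/\ell,\qquad|b_t|\le D\delta_t,\qquad\Lambda\le D/(n\ell).$$
*Then, with probability at least $1-4e^{-u}$ and with $C=C(D,k,K)$,*
$$
-C\sqrt{\frac{u\ell}n}\le W_\ell(t',p)-\frac1n\sum_{i=t'+1}^{t'+n}\sigma_i^2S_\ell(\phi_i,p_i)\le C\Big\{\sqrt{\frac{u\ell}n}+\lambda^2\ell^{2\alpha-1}+\ell^3V_{t'}^2\Big(\Lambda^2+\frac{\delta_{t'}^3}n\Big)\Big\}.
$$

*Proof.* Relabel $t'$ as $0$ and write $f=f_\ell$. The residual at date $s$ is
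$$g_s-p_sg_{s-1}+e_s+b_sV_{s-1},$$
where $g_s$ is the trend at that date. The response of the last term to an impulse at date $i$, and its version with coefficients frozen at $i$, are
$$H_i(s)=b_s\Pi_{i,s-1}\mathbf 1\{s>i\},\qquad H_i^0(s)=b_i\phi_i^{s-i-1}\mathbf 1\{s>i\}.$$

*Freezing the coefficients.* We claim that, for $0\le i,s<2n$,
$$|\nabla H_i(s)-\nabla H_i^0(s)|\le C\Lambda. \tag{15}$$
This is clear if $s\le i$ or $\Lambda=0$. For $j=s-i\ge1$, the left side is at most
$$\Lambda+|b_s\delta_s\Pi_{i,s-1}-b_i\delta_i\phi_i^{j-1}|.$$

If $2\Lambda j\le\delta_i$, then $\delta_t\in[\delta_i/2,3\delta_i/2]$ on $[i,s]$. Telescoping the products bounds the second term by $C\Lambda(j\delta_i+j^2\delta_i^2)e^{-j\delta_i/2}\le C\Lambda$.

If $2\Lambda j>\delta_i$, then $\delta_i^2\phi_i^{j-1}\le\delta_i/j\le2\Lambda$ and $\delta_s\le3\Lambda j$. The $\lfloor\delta_s/(6\Lambda)\rfloor$ dates preceding $s$ lie after $i$ and satisfy $\delta_t\ge\delta_s/2$. Thus $\delta_s^2\Pi_{i,s-1}\le C\delta_s^2e^{-\delta_s^2/(12\Lambda)}\le C\Lambda$. Since $|b_t|\le D\delta_t$, this proves (15).

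*The innovations.* Write $nW_\ell=|\mu+\Gamma e|^2$. Here $e=(e_1,\dots,e_{2n})$, the vector $\mu$ collects the contributions of the trend and of $V_0$, and
$$\Gamma_{t,i}=f(i-t)+\sum_jf(j)H_i(t+j),\qquad1\le t\le n.$$
Define $\Gamma^0_{t,i}$ in the same way from $H_i^0$, for all $t\in\mathbb Z$. Since $f$ sums to zero,
$$
\sum_jf(j)H(t+j)=\sum_j\bar f(j)\nabla H(t+j),\qquad\bar f(j)=\sum_{j'>j}f(j'),\qquad\|\bar f\|_1\le C\ell^{3/2}. \tag{16}
$$
By (15), the entries of the $n\times2n$ matrix $\Gamma-\Gamma^0$ are $O(\sqrt\ell/n)$. Hence $\|\Gamma-\Gamma^0\|_F\le C\sqrt\ell$.

Next, $|H_i^0|\le C/\ell$, and $|\nabla H_i^0(i+j)|\le D\delta_i^2\phi_i^{j-1}\le Cj^{-2}$ for $j\ge1$. Together with (16), this gives
$$|\Gamma^0_{t,i}|\le C\ell^{-1/2}(1+|t-i|/\ell)^{-2}. \tag{17}$$
Bounding row and column sums yields $\|\Gamma\|\le C\sqrt\ell$. Also $\|\Gamma\|_F\le C\sqrt n$.

By Parseval's identity, $\sum_{t\in\mathbb Z}(\Gamma_{t,i}^0)^2=S_\ell(\phi_i,p_i)$. By (17), the pairs $(t,i)$ with exactly one coordinate in $\{1,\dots,n\}$ contribute $O(\ell)$ to $\sum(\Gamma^0_{t,i})^2$. Consequently,
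$$\mathbb E|\Gamma e|^2=\sum_{i=1}^n\sigma_i^2S_\ell(\phi_i,p_i)+O(\sqrt{n\ell}).$$

Under A.1, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for any matrix $\Theta$,
$$|e^\top\Theta e-\mathbb Ee^\top\Theta e|\le C(\sqrt u\,\|\Theta\|_F+u\|\Theta\|)$$
with probability at least $1-2e^{-u}$. For $\Theta=\Gamma^\top\Gamma$, the right side is at most $C\sqrt{un\ell}$.

*The trend and the level.* The vector $\mu$ is independent of $e$. So, with probability at least $1-2e^{-u}$,
$$2|\langle\mu,\Gamma e\rangle|\le C|\mu|\sqrt{u\ell}\le|\mu|^2+Cu\ell .$$
This proves the lower bound. It also proves the upper bound with $2|\mu|^2/n$ in place of the last two terms.

By (15) and (16), the part of $\mu$ due to $V_0$ has squared norm at most $C\ell^3V_0^2(n\Lambda^2+\delta_0^3)$.

On the support of one filter, $g_s$ is a polynomial of degree at most $k-2$ plus a remainder $O(\lambda\ell^\alpha)$. The polynomial contributes nothing, because $p$ is affine. For the remainder, write $g_s-p_sg_{s-1}=\nabla g_{s-1}+(1-p_s)g_{s-1}$ and use
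$$\|\nabla f\|_1\le C\ell^{-1/2},\qquad\|f\|_1\le C\ell^{1/2},\qquad|1-p_s|\le C/\ell.$$
The trend contributes $O(\lambda\ell^{\alpha-1/2})$ to each coordinate of $\mu$, which completes the proof. ∎

The last two lemmas control the smoothness of the trends in the lower bounds. In both, $m$ runs over powers of two.

**Lemma 4.** *Let $G=\sum_mG_m$ be a finite sum with $\sup_{[0,T]}|G_m^{(i)}|\le b_mm^{\alpha-i}$ for $i\le\lceil\alpha\rceil$. Then $G\in\mathcal H(\alpha,2\sum b_m)$ on $[0,T]$. If $\alpha$ is not an integer, then also $G\in\mathcal H(\alpha,C\max b_m)$.*

*Proof.* Let $j=\lceil\alpha\rceil-1$ and $\theta=\alpha-j$. An increment of $G^{(j)}$ over a distance $y$ is at most $\sum_mb_mm^\theta\min(2,y/m)$. Each factor $m^\theta\min(2,y/m)$ is at most $2y^\theta$. When $\theta<1$, the sum of these factors is at most $Cy^\theta$. ∎

**Lemma 5.** *Let $m_1$ be the power of two in $[T,2T)$. Partition $[-\pi,\pi]$ into the bands $\pi/(2m)<|\omega|\le\pi/m$ for $m<m_1$, and the band $|\omega|\le\pi/m_1$. Let $F\ge0$ be even, with $F\le\gamma_m^2$ on band $m$. Then there is a smooth centered Gaussian process $G=\sum_{m\le m_1}G_m$ whose increments on the integers are stationary with spectral density $F$. Uniformly in $m$ and $i\le\lceil\alpha\rceil$, it satisfies*
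$$\sup_{[0,T]}|G_m^{(i)}|=O_p(1)\,\gamma_m\,m^{1/2-i}\sqrt{\ln(2+T/m)} .$$

*Proof.* Let the $G_m'$ be independent stationary Gaussian processes on $\mathbb R$, with spectral density $F(\omega)\omega^2/\{4\sin^2(\omega/2)\}$ restricted to band $m$. The unit increments of $G$ then have spectral density $F$. For $m<m_1$, let $G_m$ be the stationary primitive of $G_m'$. For $m=m_1$, take $G_m(0)=0$.

On $[0,T]$, we have $\operatorname{Var}G_m^{(i)}\le C\gamma_m^2m^{1-2i}$. Bound the supremum of $|G_m^{(i)}|$ over an interval of length at most $m$ by its value at an endpoint plus the integral of $|G_m^{(i+1)}|$. The expected supremum is then at most $C\gamma_mm^{1/2-i}$.

By the Borell–TIS inequality, a Gaussian supremum exceeds its mean by $y$ times the maximal standard deviation with probability at most $e^{-y^2/2}$. Take $y=y_0\sqrt{\ln(2+T/m)}$, and sum over the $\lceil T/m\rceil$ intervals, over $i$ and over $m$. The total tends to zero as $y_0\to\infty$, uniformly in $T$. ∎
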